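# Beyond Double Negation: Imposing Universal Logical Laws on NLI Models with a Constant Number of Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An NLI model can be made to cancel double negation without losing accuracy. We ask whether the same holds for the rest of logic. Fix a tolerance ε and any set of universal laws that can be satisfied on infinitely many sentences. Suppose that test items come from finitely many templates, whose slots are filled independently from an arbitrary unknown distribution. We prove that a constant number of unlabelled sentences, and a constant number of model calls per item, suffice to (i) turn any probabilistic model into one that is exactly coherent on all inputs, with expected Brier score at most ε worse against every consistent ground truth; and (ii) turn any classifier into an exactly consistent one, with expected error at most twice the original plus ε. The factor two is optimal. Both results extend to boundedly dependent inputs whose density can be queried, and can fail when it cannot. The underlying theorem also shows that (iii) every hereditary property of directed, coloured hypergraphs has a near-optimal local repair on large inputs once the vertices are ordered. Austin and Tao showed that local repair can fail without an order. Our constants do not depend on the model, the distribution or the sentence length, but we do not bound them.

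## 1 Introduction

In natural language inference (NLI), a model receives a premise *P* and a hypothesis *H*, and answers *entailment*, *contradiction* or *neutral*. The correct answers constrain one another. Since *"Ana is in Lyon"* entails *"Ana is in France"*, it contradicts *"it is not true that Ana is in France"*. Since *"Ana is in France"* entails *"Ana is in Europe"*, so does *"Ana is in Lyon"*.

Sullivan (2024) finds that fine-tuned transformers violate constraints of the first kind. His Theorem 1 shows that this defect is removable: on restructured inputs of bounded length, every fixed-precision encoder $T$ has a counterpart $T'$ that cancels double negation and is as accurate as $T$. The construction skips the negation prefixes, consults $T$, and flips the answer when necessary.

Nothing so simple handles the second constraint. Transitivity ties the label of $(P,H)$ to every third sentence. There are infinitely many of these, $T$ may be wrong about any of them, and correcting one violation can create others. Conjunction and disjunction add laws involving arbitrarily many sentences.

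This paper shows that all such laws can be enforced together by a bounded amount of computation per answer. We sample a fixed number of unlabelled *anchor* sentences once. To answer a question, we call $T$ on combinations of the anchors and the sentences in the question, compare these sentences alphabetically, and consult a table. The resulting answers never violate a law. When the slots of a test item are filled independently, they are also, in expectation, within ε of the closest consistent approximation to $T$ (Theorem 1, Section 3).

Section 4 determines the cost in accuracy, for independent inputs and for boundedly dependent inputs of known density. Section 5 shows that a padded hard-attention transformer can perform the repair for NLI with external negation.

## 2 Related Work

**Enforcing Consistency** Li et al. (2019) and Asai and Hajishirzi (2020) penalize logical violations during training, which gives no guarantee on unseen inputs. Kassner et al. (2021) and Mitchell et al. (2022) run a constraint solver on a finite collection of answers. Ailon and Mohri (2008) convert a pairwise classifier into a ranking of a given finite set, with accuracy guarantees.

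Projection onto the coherent forecasts improves the Brier score in every possible world (de Finetti, 1974; Predd et al., 2009). Kato (2026) and Yuan et al. (2026) apply such projections to finite families of questions, and Kotawala (2026) studies locally coherent forecasts that are globally incoherent. We approximate the global projection over infinitely many questions, one answer at a time.

**Local Repair** The closest earlier result is due to Austin and Tao (2010), building on Alon and Shapira (2008). Their *local modification rules* recompute each edge of a hypergraph from a bounded set of training vertices. They repair nearly valid inputs for hereditary properties of undirected graphs, and for monotone and partite hypergraph properties. Their Theorem 1.9 shows that this is impossible for some hereditary properties of directed graphs and of 3-uniform hypergraphs, and they trace the failure to the limits of Ramsey theory. Our rules are essentially theirs, with permission to compare vertices in a fixed order.

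Towsner (2021) proves an induced removal lemma for ordered hypergraphs, which asserts that a nearby valid structure exists. Distance estimators (Fischer and Newman, 2007; Carenini and Seth, 2026) report how far away the nearest one is.

**Techniques** Our sampling argument extends an idea of Goldreich et al. (1998) from vertices to sets of vertices. Density points are used to prove removal lemmas by Elek and Szegedy (2012), Petrov (2013), and Coregliano and Razborov (2020). Combining Ramsey's theorem with compactness is a standard canonization method (e.g. Bodirsky et al., 2013). The separation of heavy from light points follows Gishboliner and Shapira (2019).

**Contributions** To our knowledge, Theorem 1 is the first local repair theorem for all hereditary properties. It also allows templates of unbounded arity, arbitrary vertex distributions and arbitrary bounded local costs. It is near-optimal even when the input is far from consistent.

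## 3 Can Every Law Be Enforced?

### 3.1 Setup

**Laws** Let $V$ be a countably infinite, linearly ordered set of atomic sentences, and let $\Lambda$ be a finite set of labels. Fix a countable set of *templates*, where each template $t$ has $|t|\ge0$ slots. A *labelling* $M$ of a set $X$ assigns a label $M(t,x)$ to every template $t$ and every $x\in X^{|t|}$.

A *law* forbids a finite pattern. It has the form: for all distinct $v_1,\dots,v_n$,
$$\neg\big(M(t_1,u_1)=\lambda_1\wedge\dots\wedge M(t_k,u_k)=\lambda_k\big),$$
where the $u_i$ are tuples of these variables. A labelling is *consistent* with a set of laws $\Phi$ if it obeys all of them. We call $\Phi$ a *theory* if $V$ has a consistent labelling.

**The NLI Theory** Take $\Lambda=\{\mathcal E,\mathcal C,\mathcal N\}$, and let the templates be all pairs of Boolean formulas in the slots, such as $(x_1\wedge x_2,\neg x_3)$. Interpret each atom as a nonempty proper subset of a set of worlds. Label a pair $\mathcal E$ if the premise is contained in the hypothesis. Otherwise label it $\mathcal C$ if the two are disjoint, and $\mathcal N$ if they are not. Call the resulting labellings *realizable*.

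Let $\Phi_{\rm NLI}$ forbid every finite pattern that occurs in no realizable labelling. By first-order compactness, its consistent labellings are exactly the realizable ones. This theory includes double-negation cancellation, transitivity, contraposition and De Morgan's laws.

**Costs** Fix $r\ge2$ and a finite set $S$ of templates. For $x\in X^r$, let $M[x]$ be the table of all labels $M(t,(x_{i_1},\dots,x_{i_{|t|}}))$ with $t\in S$ and $1\le i_j\le r$. These tables range over a finite set $Y$.

An *oracle* is a function $O:X^r\to K$, where $K$ is finite. It represents the outputs of the given model. For a loss $\ell:K\times Y\to[0,1]$ and a distribution $\mu$ on $X$, put
$$\operatorname{cost}(M)=\mathbb E_{x\sim\mu^r}\,\ell(O(x),M[x]).$$

**Rules** The *view* of a tuple records all comparisons ($<,=,>$) between its entries, and the values of $O$ on all $r$-tuples of its entries. It does not record the entries themselves.

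A *rule* $R$ with $q$ anchors has, for each template $t$, a finite table $R_t$ mapping views of $(q+|t|)$-tuples to labels. Anchors $a\in X^q$ determine the labelling
$$R_a(t,x)=R_t(\operatorname{view}(a,x)).$$
Each label therefore takes at most $(q+|t|)^r$ nonadaptive oracle calls. The rule is *sound* if $R_a$ is consistent for every countable ordered set $X$, every oracle and every $a$.

### 3.2 Results and Discussion

**Theorem 1.** *Fix a theory $\Phi$, data $r,S,K,\ell$ as above, and $\varepsilon>0$. There is a sound rule $R$, with some number $q$ of anchors, such that for every oracle and every distribution $\mu$ on $V$,*
$$\mathbb E_{a\sim\mu^q}\operatorname{cost}(R_a)\ \le\ \inf_{M\text{ consistent}}\operatorname{cost}(M)+\varepsilon .$$

*Proof.* Appendix A. □

Only the cost depends on the luck of the sample. Consistency holds for all anchors, including on templates outside $S$ and on sentences of probability zero.

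Independence can be relaxed. Let $D$ be a distribution on $V^r$ with density $w$ relative to $\mu^r$. Call $(D,\mu)$ *$\kappa$-dependent* if $\mathbb E_D\log w\le\kappa$. For pairs with both marginals equal to $\mu$, this bounds the mutual information between premise and hypothesis. The independent case is $\kappa=0$ and $w=1$.

**Corollary 1.** *For each fixed $\kappa$, Theorem 1 holds for all $\kappa$-dependent $(D,\mu)$, with costs measured under $D$, provided that the rule may also query a fixed finite-valued rounding of $w$.*

**Corollary 2.** *Let $\mathcal P$ be a hereditary property of directed, finitely coloured hypergraphs of arity at most $r$, with arbitrarily large members. For every $\varepsilon>0$ there is a rule whose output always satisfies $\mathcal P$, with the following guarantee. On every sufficiently large finite input with ordered vertices and uniformly random anchors, the expected fraction of $r$-tuples that it changes is within $\varepsilon$ of the minimum needed to reach $\mathcal P$.*

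*Proofs.* Appendix B.1. □

The order is arbitrary and need not be related to the input. Symmetry between vertices is therefore the only obstruction to local repair.

## 4 What Does Consistency Cost?

### 4.1 Setup

Assume that the templates in $S$ have at most $r$ slots, and fix a distribution $\nu$ on $S$. A test item consists of $t\sim\nu$ and an independent $x\sim D$, with $t$ reading the first $|t|$ entries of $x$. The ground truth is an unknown consistent labelling $M$.

A *classifier* $T$ assigns a label to each item, and $\operatorname{err}(T,M)$ is the probability that it disagrees with $M$. A *forecaster* assigns a probability vector over $\Lambda$. Regarding labellings as one-hot forecasters, its Brier score is
$$\|T-M\|^2=\mathbb E_{t,x}\sum_{\lambda\in\Lambda}\big(T(t,x)_\lambda-M(t,x)_\lambda\big)^2 .$$
A forecaster is *coherent* if it is a mixture of consistent labellings. Let $\operatorname{inc}(T)$ be the squared distance, in this norm, from $T$ to the closed convex hull of the consistent labellings.

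### 4.2 Results and Discussion

**Theorem 2.** *Fix $\Phi,r,S,\nu,\kappa$ and $\varepsilon>0$. There are sound rules $R^1,\dots,R^n$, sharing $q$ anchors and querying fixed finite roundings of $T$ and $w$, with the following property. For every forecaster $T$ and every $\kappa$-dependent $(D,\mu)$, the coherent forecaster $T'_a=\frac1n\sum_iR^i_a$ satisfies*
$$\mathbb E_{a\sim\mu^q}\ \sup_{M\text{ consistent}}\Big(\|T'_a-M\|^2-\|T-M\|^2\Big)\ \le\ \varepsilon-\operatorname{inc}(T).$$

*Proof.* Appendix B.2. □

In particular, a forecaster whose incoherence exceeds ε is improved, although the repair sees no gold labels. Hard labels cost more.

**Theorem 3.**

*(i) Fix $\Phi,r,S,\nu,\kappa$ and $\varepsilon>0$. There is a sound rule, querying $T$ and a rounding of $w$, such that for every classifier $T$, every $\kappa$-dependent $(D,\mu)$ and every consistent $M$,*
$$\mathbb E_a\operatorname{err}(R_a,M)\le2\operatorname{err}(T,M)+\varepsilon .$$

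*(ii) No smaller constant can replace 2 for all $r$ and $S$. This holds even for $\Phi_{\rm NLI}$ with $D=\mu^r$, and even for randomized repairs that know $T$ and $\mu$ completely, but not $M$.*

Access to the density cannot simply be dropped.

**Proposition 1.** *Consider $\Phi_{\rm NLI}$ with the single test template $(x_1,x_2)$, and let $\mu$ be uniform on $3n$ atoms. There is a classifier $T$ with the following property. For every family of fewer than $e^{n/450}$ coherent forecasters, there are a distribution $D$ with $w\le6$ and a consistent $M$ such that $\operatorname{err}(T,M)=0$, while every member of the family gives the true label an average probability of at most $0.7$.*

*Proofs.* Appendix B.3. □

A repair by fixed rules that does not see $w$ has at most $(3n)^q$ possible outputs here, so the proposition applies to it for large $n$.

## 5 Can Transformers Perform the Repair?

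Let $N$ be a finite set of external negation prefixes, each ending in *"that"* and containing this token nowhere else. Let $V$, assumed infinite, consist of the strings that do not begin with a member of $N$, ordered by length and then alphabetically. Every string is uniquely a chain of prefixes followed by an atom. Let $S$ contain the four templates $(\pm x_1,\pm x_2)$, with negation written using one fixed prefix.

**Corollary 3.** *Let $T$ be an NLI classifier computable in FO-uniform $\mathsf{TC}^0$, and fix $\nu$ and $\varepsilon>0$. There are a number $q$ and an averaging-hard-attention transformer, with masked pre-norm and polynomial padding, that accepts $a_1\#\cdots\#a_q\#P\#H\#L$ for exactly one label $L$, for all atoms $a_i$ and all strings $P,H$. Moreover:*

*(i) For each fixed $a$, the accepted labels of all pairs of strings are realized by one set of worlds, with every prefix in $N$ denoting complement.*

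*(ii) For every $\mu$, these labels satisfy the bound of Theorem 3(i) with $D=\mu^2$.*

*Proof.* Appendix B.4. □

The hypothesis on $T$ holds for log-precision transformers (Merrill and Sabharwal, 2023). The same repaired transformer serves every $\mu$ and every input length. By (i), it is correct on $(P,H)$ exactly when it is correct on $(P,\eta H)$, for any chain $\eta$ of prefixes.

## 6 Discussion

The proof separates consistency from accuracy. First, every consistent labelling is approximated, in a statistical sense, by a *blueprint*: a recipe that reads a few hidden colours attached to small sets of sentences, and outputs consistent labels whatever the colours are. Ramsey theory resolves ties between equal colours, which is why an order is needed. Second, good colours are estimated from the anchors. An estimation error can raise the cost, but it cannot produce a contradiction.

This bears on how consistency probes should be read. Under the assumptions of Section 4, perfect coherence can be added to any forecaster at almost no cost in Brier score. A perfect score on such probes, even together with high accuracy, therefore need not show that the underlying model has learned the laws.

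## 7 Conclusion

The removability of logical errors extends from double negation to all universal laws. For independent inputs, or boundedly dependent inputs of known density, exact consistency requires only a constant number of model calls per test item. The expected price is at most ε in Brier score, and at most a factor of two plus ε in classification error.

## 8 Limitations

The proof uses compactness and gives no bound on $q$, so it does not supply a practical algorithm. In general $q$ cannot be polynomial in $1/\varepsilon$. Otherwise, sampling the changes made in Corollary 2 would test triangle-freeness with polynomially many queries, contrary to Alon and Shapira (2004). Each table $R_t$ is finite, but we do not claim that it can be computed from $t$.

Accuracy is guaranteed for finitely many templates, under the stated distributional assumptions. Corpora such as SNLI pair strongly dependent sentences and do not come with a density. For double negation alone, Sullivan's theorem needs no such assumptions and stays within fixed-precision encoders, so our results do not subsume it. Finally, the laws are given in advance, and we prove nothing about gradient descent.

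## References

- F. Abramson and L. Harrington. 1978. Models without indiscernibles. *J. Symbolic Logic*, 43.
- N. Ailon and M. Mohri. 2008. An efficient reduction of ranking to classification. *COLT*.
- N. Alon and A. Shapira. 2004. Testing subgraphs in directed graphs. *JCSS*, 69.
- N. Alon and A. Shapira. 2008. A characterization of the (natural) graph properties testable with one-sided error. *SIAM J. Computing*, 37.
- A. Asai and H. Hajishirzi. 2020. Logic-guided data augmentation and regularization for consistent question answering. *ACL*.
- T. Austin and T. Tao. 2010. Testability and repair of hereditary hypergraph properties. *Random Structures & Algorithms*, 36. arXiv:0801.2179.
- M. Bodirsky, M. Pinsker, and T. Tsankov. 2013. Decidability of definability. *J. Symbolic Logic*, 78.
- G. Carenini and C. Seth. 2026. Testing implies distance estimation with polynomial loss. arXiv:2611.04276.
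- L. Coregliano and A. Razborov. 2020. Semantic limits of dense combinatorial objects. *Russian Math. Surveys*, 75.
- B. de Finetti. 1974. *Theory of Probability*. Wiley.
- G. Elek and B. Szegedy. 2012. A measure-theoretic approach to the theory of dense hypergraphs. *Advances in Mathematics*, 231.
- E. Fischer and I. Newman. 2007. Testing versus estimation of graph properties. *SIAM J. Computing*, 37.
- M. Frank and P. Wolfe. 1956. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3.
- L. Gishboliner and A. Shapira. 2019. Testing graphs against an unknown distribution. *STOC*.
- O. Goldreich, S. Goldwasser, and D. Ron. 1998. Property testing and its connection to learning and approximation. *JACM*, 45.
- O. Kallenberg. 2005. *Probabilistic Symmetries and Invariance Principles*. Springer.
- N. Kassner, O. Tafjord, H. Schütze, and P. Clark. 2021. BeliefBank: Adding memory to a pre-trained language model for a systematic notion of belief. *EMNLP*.
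- T. Kato. 2026. Sharp and stable label-free calibration certificates from logical coherence. arXiv:2610.21567.
- A. Kotawala. 2026. Locally coherent, globally incoherent. arXiv:2605.30335.
- T. Li, V. Gupta, M. Mehta, and V. Srikumar. 2019. A logic-driven framework for consistency of neural models. *EMNLP*.
- W. Merrill and A. Sabharwal. 2023. A logic for expressing log-precision transformers. *NeurIPS*.
- W. Merrill and A. Sabharwal. 2025. Exact expressive power of transformers with padding. *NeurIPS*.
- E. Mitchell et al. 2022. Enhancing self-consistency and performance of pre-trained language models through natural language inference. *EMNLP*.
- J. Nešetřil and V. Rödl. 1977. Partitions of finite relational and set systems. *J. Combinatorial Theory A*, 22.
- F. Petrov. 2013. General removal lemma. arXiv preprint.
- J. Predd et al. 2009. Probabilistic coherence and proper scoring rules. *IEEE Trans. Information Theory*, 55.
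- M. Sullivan. 2024. It is not true that transformers are inductive learners: Probing NLI models with external negation. *EACL*.
- H. Towsner. 2021. A removal lemma for ordered hypergraphs. arXiv:2101.09769.
- K. Yuan, R. Alur, M. Raghavan, and D. Shah. 2026. Logically consistent accurate forecasts. arXiv:2611.17735.

## A Proof of Theorem 1

### A.1 Notation

- $[n]=\{1,\dots,n\}$, and $\mathcal J$ is the family of nonempty subsets of $[r]$.
- A tuple is *proper* if its entries are distinct. We write $x_I$ for the subtuple indexed by $I$, and $\{x_I\}$ for its set of entries.
- A *colouring* of an ordered set is a map $c$ from its nonempty subsets of size at most $r$ to $[m]$.
- The *type* of a tuple $x$ records the comparisons between its entries and the colours $c(\{x_I\})$ for $1\le|I|\le r$.
- The *pattern* of a proper $r$-tuple is $u(x)=(c(\{x_I\}))_{I\in\mathcal J}$.
- A *blueprint* $F$ has, for each template $t$, a table from types of $|t|$-tuples to labels. It turns a colouring $c$ into a labelling $F(c)$. It is *sound* if $F(c)$ is always consistent.
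- Given numbers $\xi_e$ indexed by nonempty sets of size at most $r$, put $\xi_x=(\xi_{\{x_I\}})_{I\in\mathcal J}$ for each proper $r$-tuple $x$.

### A.2 Background

**Ramsey property** (Nešetřil and Rödl, 1977; Abramson and Harrington, 1978). Let $A,B$ be finite coloured ordered sets, and let $k\ge1$. There is a finite coloured ordered set $B^*$ such that, for any partition of the copies of $A$ in $B^*$ into $k$ classes, some copy of $B$ has all its copies of $A$ in one class. Copies preserve order and colours. By iteration, the same holds for finitely many $A$ simultaneously.

**Aldous–Hoover representation** (Kallenberg, 2005, Theorem 7.22). Let $(Z_x)$ be a finite-valued random array indexed by the proper $r$-tuples of $\mathbb N$, with distribution invariant under permutations of $\mathbb N$. Then it has the distribution of $(f(\omega,\xi_x))_x$ for some measurable $f$, where $\omega$ and all $\xi_e$ are independent and uniform on $[0,1]$.

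**Empirical minimization.** Suppose that we choose among $k$ options, with losses in $[0,1]$, by minimizing the average loss over $s$ independent samples. Each average has expected deviation at most $1/(2\sqrt s)$. The expected excess loss is therefore at most $k/\sqrt s$. Ties are always broken in a fixed order.

### A.3 Proof

We begin with a cooperative game. Its players form a family $\mathcal D$ of subsets of $[b]$ that is closed under taking subsets. Player $J$ has a finite nonempty action set $A_J$. There is a finite observation set $\Omega$ and a loss $L:\Omega\times\prod_JA_J\to[0,1]$.

An *instance* is a finite probability space $(X,\mu)$ with a function $o:X^b\to\Omega$. A *profile* consists of maps $c_J:X^J\to A_J$. Its value is
$$\operatorname{val}(c)=\mathbb E_{y\sim\mu^b}\,L\big(o(y),(c_J(y_J))_J\big).$$

**Lemma 1.** *For every game and $\eta>0$ there is a procedure, independent of the instance, that uses a fixed number of independent samples $z^u\sim\mu^b$ to define a profile $\hat c$ with $\mathbb E\operatorname{val}(\hat c)\le\min_c\operatorname{val}(c)+\eta$. Each $\hat c_J(y_J)$ is a fixed function of values of $o$ at points whose $j$th coordinate is either some $z^u_j$ or, if $j\in J$, is $y_j$.*

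*Proof.* We use induction on $|\mathcal D|$, the empty case being trivial. Choose a maximal $J\in\mathcal D$ and put $\mathcal D'=\mathcal D\setminus\{J\}$. Draw $s$ samples, where $|A_J|/\sqrt s\le\eta/2$. Let $y^u$ agree with $y$ on $J$ and with $z^u$ elsewhere.

In an optimal profile $c$, replace $c_J(y_J)$ by the action $\alpha$ that minimizes
$$\frac1s\sum_{u=1}^s L\big(o(y^u),\alpha,(c_I(y^u_I))_{I\in\mathcal D'}\big).\tag{1}$$
Conditionally on $y_J$, this is empirical minimization. The expected value therefore rises by at most $\eta/2$.

For fixed samples, $c_I(y^u_I)$ depends only on $y_{I\cap J}$. Since $J$ is maximal, $I\cap J$ is a proper subset of $J$, and so belongs to $\mathcal D'$. Define a new game on $\mathcal D'$ as follows.

- Player $I'$ announces an action in $A_{I'}$. It also announces a *hint* in $A_I$ for every $u\le s$ and every $I\in\mathcal D'$ with $I\cap J=I'$.
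- The observation is $o'(y)=(o(y),o(y^1),\dots,o(y^s))$.
- The loss computes the action of $J$ by minimizing (1), with the hints in place of the $c_I(y^u_I)$. It then evaluates $L$ at $o(y)$ and the resulting actions.

Only the instance $o'$ depends on the samples; the new game does not. Truthful hints show that its expected optimum is at most $\operatorname{val}(c)+\eta/2$.

Apply the inductive hypothesis with fresh samples and tolerance $\eta/2$. In the original game, let the players in $\mathcal D'$ use the resulting actions. Let $J$ recompute the hints and minimize (1). It can do so from $y_J$, because all hints come from subsets of $J$. This profile has the same value as the profile in the new game. Expanding $o'$ into values of $o$ gives the required form. □

**Lemma 2.** *Given finitely many sound rules $R^i$ and $\eta>0$, there is a sound rule $R$ whose expected cost is always at most $\mathbb E_a\min_i\operatorname{cost}(R^i_a)+\eta$.*

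*Proof.* Add unused anchors so that the $R^i$ share the tuple $a$. Group further anchors into independent test tuples, and follow the rule with the least empirical loss. The choice depends only on the view of the anchors. The output is therefore one of the consistent labellings $R^i_a$. □

Next we construct blueprints. Let $G$ be a partial map from $[m]^{\mathcal J}$ to $Y$. A labelling $M$ of a coloured set *obeys* $G$ if $M[x]=G(u(x))$ for every proper $r$-tuple $x$ at which the right side is defined.

**Lemma 3.** *If every finite coloured ordered set has a consistent labelling that obeys $G$, then there is a sound blueprint $F$ such that $F(c)$ always obeys $G$.*

*Proof.* Fix a finite coloured ordered set $B$ and a finite set of templates $S'\supseteq S$. Consider the finitely many nonempty coloured ordered sets $A$ whose size is at most the largest number of slots in $S'$. Take a Ramsey witness $B^*$ for $B$ and these $A$, with enough classes to distinguish all assignments of labels to the templates $S'$ on $A$.

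Choose a consistent labelling of $B^*$ that obeys $G$. Classify each copy of $A$ by its labels on $S'$, transported along the unique order isomorphism. On some copy of $B$, these labels then depend only on the template and the type. Hence some blueprint, applied to $B$, obeys $G$ and every law that mentions only templates in $S'$.

The blueprints with $m$ colours form a product of finite sets, which is compact. Obeying $G$ on a given $B$, and obeying a given law on a given $B$, are closed conditions. Any finitely many of them can be met together, by taking $B$ and $S'$ large enough. So some blueprint meets them all. It is sound because every violation of a law occurs on a finite set. □

Taking $m=1$ and $G$ empty shows that at least one sound rule exists.

**Lemma 4.** *Let $g:[0,1]^{\mathcal J}\to Y$ be measurable, and let the $\xi_e$ be independent and uniform. Suppose that for each $n$, almost surely, some consistent labelling $M$ of $[n]$ has $M[x]=g(\xi_x)$ for all proper $r$-tuples $x$. Then for each $\eta>0$ there are $m$ and a sound blueprint $F$ with the following property. For $c(e)=\lceil m\xi_e\rceil$ and each proper $x$, with probability at least $1-\eta$ we have $F(c)[x]=g(\xi_x)$ under every ordering of the entries of $x$.*

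*Proof.* Choose independent points $p_i$ uniformly from $((i-1)/m,i/m)$, for $i\in[m]$. For $u\in[m]^{\mathcal J}$, write $p_u=(p_{u_I})_{I\in\mathcal J}$. If $u$ is injective, then $p_u$ is uniform in the grid box indexed by $u$.

As $m\to\infty$, the pattern $u(x)$ is injective with probability tending to one. Also, two independent uniform points in the same uniformly chosen box have the same value of $g$ with probability tending to one. To see this, approximate the indicator of each level set of $g$ in $L^1$ by a continuous function.

By averaging and the Lebesgue density theorem, we can therefore fix $m$ and the $p_i$ so that:

1. with probability at least $1-\eta$, the pattern $u(x)$ is injective and $g(\xi_x)=g(p_{u(x)})$;
2. for each injective $u$, the point $p_u$ is a density point of its level set of $g$.

Define $G(u)=g(p_u)$ for injective $u$. Given any finite coloured ordered set, draw the $\xi_e$ independently and uniformly within distance $\delta$ of $p_{c(e)}$. For small $\delta$, this distribution is absolutely continuous with respect to the uniform one. So the tables $g(\xi_x)$ almost surely come from a consistent labelling. By property 2 and a finite union bound, that labelling obeys $G$ with probability tending to one as $\delta\to0$.

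Lemma 3 now supplies $F$, and property 1 gives the conclusion. □

The next lemma finds good colours from the anchors.

**Lemma 5.** *For every finite nonempty set $\mathcal F$ of sound blueprints and every $\eta>0$, there is a sound rule $R$ such that, on every sufficiently large finite ordered set $X$ with the uniform distribution, and for every oracle,*
$$\mathbb E_a\operatorname{cost}(R_a)\le\min_{F\in\mathcal F,\ c}\operatorname{cost}(F(c))+\eta .$$

*Proof.* We may assume a common $m$, by having each blueprint read surplus colours as colour 1. Fix $b\ge r$, and consider the game whose players are the subsets of $[b]$ of size at most $r$. Player $\varnothing$ chooses a member of $\mathcal F$, and every other player chooses a colour. The observation is the view of $y\in X^b$.

For an injection $\sigma:[r]\to[b]$, put $y_\sigma=(y_{\sigma(1)},\dots,y_{\sigma(r)})$. If $y_\sigma$ is proper, the observation and the actions of the players $\sigma(I)$ determine a type for it. The chosen blueprint turns this type into a table in $Y$. Let $L_\sigma$ be the loss of that table against $O(y_\sigma)$. If $y_\sigma$ is not proper, put $L_\sigma=1$. The loss of the game is the average of the $L_\sigma$.

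Each pair $(F,c)$ gives a profile, with $c_J(y_J)=c(\{y_J\})$, of value at most $\operatorname{cost}(F(c))+r^2/|X|$. Apply Lemma 1 with tolerance $\eta/3$, using anchors as its samples. In the resulting profile, $\hat c_J(y_J)$ is determined by the view of these anchors together with $y_J$.

We must turn this profile into a single colouring. Take $k$ further anchors, and let the *rank* of $v\in X$ be the number of them below $v$. For a function $h:\{0,\dots,k\}\to[b]$, give $v$ the *tag* $h(\operatorname{rank}v)$. If a set $e$ has distinct tags forming a set $J$, colour it by applying $\hat c_J$ to its elements, indexed by their tags. Otherwise give it colour 1. Applying the blueprint $\hat c_\varnothing$ to this colouring defines a sound rule $R^h$.

Now choose $h$ uniformly at random. The entries of a random $x\in X^r$ fail to have distinct ranks with probability at most $r^2/(k+2)+(k+r)^2/|X|$. Given distinct ranks, the tags are independent and uniform, whatever $x$ and the anchors are. They collide with probability at most $r^2/b$. Otherwise they form a uniform injection $\sigma$, and the loss at $x$ equals $L_\sigma$ evaluated with $y_\sigma=x$. Therefore
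$$\mathbb E_{h,a}\operatorname{cost}(R^h_a)\le\mathbb E\operatorname{val}(\hat c)+\frac{r^2}b+\frac{r^2}{k+2}+\frac{(k+r)^2}{|X|}.$$
Take $b$ and $k$ large, and then $|X|$ large, so that these three terms and $r^2/|X|$ sum to at most $\eta/3$. Finally apply Lemma 2 to the rules $R^h$, with tolerance $\eta/3$. □

We can now treat distributions without heavy points.

**Lemma 6.** *For every $\varepsilon>0$ there are $\alpha>0$ and a sound rule $R$ such that $\mathbb E_a\operatorname{cost}(R_a)\le\operatorname{cost}(M)+\varepsilon$ for every countable ordered set $X$, every oracle, every consistent labelling $M$ of $X$, and every $\mu$ whose point masses are at most $\alpha$.*

*Proof.* The cost of a rule depends only on its number of anchors and its tables for $S$. Choose sound rules $R^1,R^2,\dots$ representing these countably many possibilities.

Suppose that the lemma is false. Then it fails, with $\alpha=1/n$, for the rule that Lemma 2 builds from $R^1,\dots,R^n$ with tolerance $\varepsilon/2$. This gives $(X_n,O_n,\mu_n,M_n)$, with point masses at most $1/n$, such that
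$$\mathbb E_a\operatorname{cost}(R^j_a)>\operatorname{cost}(M_n)+\varepsilon/2\qquad(j\le n).$$

Draw $v_1,v_2,\dots$ independently from $\mu_n$, and pull back the order, oracle and labelling to $\mathbb N$. The result is a permutation-invariant random element of a countable product of finite sets. Along a subsequence, it converges in distribution to some $(\prec,O,M)$. Any fixed number of the $v_i$ are distinct with probability tending to one. Hence, almost surely, $\prec$ is a linear order and $M$ is consistent.

In this limit, let $\gamma$ be the expected loss of $M$ at $(1,\dots,r)$. Let $\gamma(R)$ be the expected loss of a rule $R$ at the same tuple, with anchors $r+1,\dots,r+q$. These losses depend on finitely many coordinates, so
$$\gamma(R)\ge\gamma+\varepsilon/2\quad\text{for every sound }R.\tag{2}$$

Apply the Aldous–Hoover representation to $Z_x=(\operatorname{view}(x),M[x])$. This array determines $\prec$ and $O$. By Fubini's theorem, for almost every $\omega$ the second component of $f(\omega,\cdot)$ satisfies the hypothesis of Lemma 4.

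Put $\eta=\varepsilon/8$. The conclusion of Lemma 4 depends only on $m$ and the blueprint's tables for $S$, for which there are countably many choices. Each choice works for a measurable set of $\omega$. Thus some finite family $\mathcal F$ contains a suitable blueprint for all $\omega$ outside a set of measure $\eta$.

Restrict the random structure to $[n]$, with the uniform distribution. Using the first suitable blueprint and its colouring from Lemma 4, we obtain
$$\mathbb E\min_{F\in\mathcal F,\ c}\operatorname{cost}(F(c))\le\gamma+2\eta+r^2/n .$$
For large $n$, the rule $R$ of Lemma 5 therefore has expected cost at most $\gamma+3\eta+r^2/n$. Its anchors and inputs are distinct with probability tending to one, so by permutation invariance this expected cost tends to $\gamma(R)$. Hence $\gamma(R)\le\gamma+3\varepsilon/8$, contradicting (2). □

It remains to handle heavy points, which we treat as constants. Assume $\varepsilon<1$, and put $\eta=\varepsilon/(4r+3)$.

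**Adding constants.** For $k\ge0$, form derived templates by filling any subset of the slots of a template with constants from $[k]$. Labellings of $X$ over the derived templates correspond exactly to labellings of $X\sqcup[k]$. Substituting distinct constants for any subset of the variables in each law gives a theory $\Phi_k$ with the corresponding consistent labellings.

Let $U=\{v_1,\dots,v_k\}\subset V$, let $\rho$ be a distribution on $V\setminus U$, and let $\pi=(\pi_0,\dots,\pi_k)$ be a probability vector. Put
$$\mu'=\pi_0\rho+\sum_{j=1}^k\pi_j\delta_{v_j}.$$
To sample from $(\mu')^r$, draw $x\sim\rho^r$ and independently replace each entry by $v_j$ with probability $\pi_j$. Averaging over the replacements expresses the cost under $\mu'$ as a cost for $\Phi_k$ under $\rho$. Its oracle lists $O$ on all the replacement tuples, and its loss depends only on $\ell$, $k$ and $\pi$.

For each $k$, fix a finite $\eta$-net of vectors $\pi$ in total variation. Lemma 6, with tolerance $\eta$, gives rules $R^{k,\pi}$ and a threshold $\alpha_k>0$ that is valid throughout the net.

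**Finding a gap.** Put $n=\lceil1/\eta\rceil$, $\beta_0=1$ and
$$\beta_{i+1}=\eta\min\Big(\beta_i,\ \min_{k\le1/\beta_i}\alpha_k\Big).$$
Fix $\mu$ and a consistent labelling $M$ of $V$. For some $i<n$, the points with masses in $(\beta_{i+1},\beta_i]$ have total mass at most $\eta$. Let $U$ consist of the points of mass above $\beta_i$, and let $Z$ consist of those of mass at most $\beta_{i+1}$. Then $k=|U|\le1/\beta_i$.

*Case 1: $\mu(Z)\ge\eta$.* The distribution $\rho=\mu(\cdot\mid Z)$ has point masses at most $\alpha_k$. For some $\pi$ in the net, $\mu'$ is within $2\eta$ of $\mu$, so their costs differ by at most $2r\eta$. With constants $U$ and anchors drawn from $\rho$, the rule $R^{k,\pi}$ therefore has expected cost at most $\operatorname{cost}(M)+(4r+1)\eta$ under $\mu$.

*Case 2: $\mu(Z)<\eta$.* Now $\mu(U)\ge1-2\eta$. Apply Lemma 3 to $\Phi_k$ with one colour, taking as scored templates the zero-slot templates derived from $S$, and prescribing their labels in $M$. Its hypothesis holds because $V\setminus U$ is infinite. The resulting blueprint reproduces $M[x]$ on $U^r$, so it has cost at most $\operatorname{cost}(M)+2r\eta$. For each $k$ there are finitely many possible prescriptions. Fix one blueprint for each prescription that can occur.

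**Combining the cases.** Take two batches of $q'$ anchors. A *candidate* designates $k\le1/\beta_n$ positions in the first batch as constants. It then uses either one of the blueprints from Case 2, or some $R^{k,\pi}$ with anchors at designated positions in the second batch. If its constants are not distinct, or coincide with those anchors, it follows a fixed sound rule instead.

There are finitely many candidates. Each is a sound rule for $\Phi$, since the original view determines both the derived view and which inputs are constants.

For sufficiently large $q'$, independent of $\mu$, the following event has probability at least $1-\eta$: the first batch contains $U$ and, in Case 1, the second batch contains enough points of $Z$. Conditionally on their positions, those points are independent draws from $\rho$. The expected minimum cost of a candidate is thus at most $\operatorname{cost}(M)+(4r+2)\eta$.

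Lemma 2 gives a single sound rule with expected cost at most $\operatorname{cost}(M)+\varepsilon$. This rule does not depend on $O$, $\mu$ or $M$, and Theorem 1 follows. □

## B Remaining Proofs

### B.1 Corollaries 1 and 2

For Corollary 1, put $\eta=\varepsilon/3$, and choose $\tau>1$ with $(\kappa+1)/\log\tau\le\eta$. Since $w\log w\ge-1$, we have $\mathbb E_D\max(\log w,0)\le\kappa+1$. Markov's inequality gives $D(w>\tau)\le\eta$.

Let $\tilde w$ be $\min(w,\tau)$ rounded down to a multiple of $\eta$. Then $0\le\tilde w\le w$ and $\mathbb E_{\mu^r}(w-\tilde w)\le2\eta$. Apply Theorem 1 with oracle $(O,\tilde w)$, loss $\tilde w\ell/\tau$ and tolerance $\eta/\tau$. For every labelling, the cost under $D$ exceeds $\tau$ times the new cost by an amount in $[0,2\eta]$. The total excess is therefore at most $3\eta$. □

For Corollary 2, use one template for each arity, with a blank label on tuples that are not edges of the format, and forbid every finite structure outside $\mathcal P$. Since $\mathcal P$ is hereditary and has arbitrarily large members, compactness gives an infinite consistent labelling. Let $O(x)$ be the input hypergraph's table on $x$, and let $\ell$ indicate disagreement. Apply Lemma 6 with the uniform distribution on at least $1/\alpha$ vertices. □

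### B.2 Theorem 2

We run the method of Frank and Wolfe (1956), using Corollary 1 for its linear steps. Let $T^*$ be the projection of $T$ onto the closed convex hull $Q$ of the consistent labellings. For every $A\in Q$,
$$\|A-T^*\|^2\le\|A-T\|^2-\operatorname{inc}(T).\tag{3}$$

Round each coordinate of $T$ to a finite grid in $[0,1]$, with error at most $\eta$, and call the result $\tilde T$. Let $M_1$ be the output of any sound rule. Having defined $M_1,\dots,M_j$, let $A_j$ be their average.

The table $((A_j-\tilde T)(t,x))_{t\in S}$ takes values in a fixed finite set, so it is an oracle. The quantity $(1+\langle A_j-\tilde T,M\rangle)/2$ is a cost for this oracle. Corollary 1, with fresh anchors and tolerance $\eta$, gives a consistent $M_{j+1}$ such that, conditionally on the earlier anchors,
$$\mathbb E\langle A_j-T,M_{j+1}\rangle\le\langle A_j-T,T^*\rangle+4\eta .$$
Here $2\eta$ comes from the rescaled tolerance, and $2\eta$ from rounding. Views for this oracle are determined by views for $(\tilde T,\tilde w)$ that include the earlier anchors. Each $M_j$ is therefore the output of a sound rule of the required kind.

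Put $e_j=\mathbb E\|A_j-T\|^2-\operatorname{inc}(T)$. Convexity gives
$$2\langle A_j-T,T^*-A_j\rangle\le\operatorname{inc}(T)-\|A_j-T\|^2 .$$
Any two forecasters are at squared distance at most 2. Expanding $A_{j+1}=A_j+(M_{j+1}-A_j)/(j+1)$ therefore yields
$$(j+1)e_{j+1}\le je_j+8\eta+\frac2{j+1}.$$
As $e_1\le2$, we obtain $e_n\le8\eta+2(1+\log n)/n$.

By (3), $\mathbb E\|A_n-T^*\|\le\sqrt{e_n}$. For every consistent $M$, using (3) with $A=M$,
$$\|A_n-M\|^2\le\|T^*-M\|^2+3\|A_n-T^*\|\le\|T-M\|^2-\operatorname{inc}(T)+3\|A_n-T^*\| .$$
Choose $\eta$ and $n$ so that the bound on $e_n$ is at most $(\varepsilon/3)^2$, and put $T'_a=A_n$. □

### B.3 Theorem 3 and Proposition 1

**Theorem 3(i).** Apply Corollary 1 with disagreement with $T$ as the cost. Then $\mathbb E_a\operatorname{err}(R_a,T)\le\operatorname{err}(M,T)+\varepsilon$, and the triangle inequality gives the claim. □

Both lower bounds use the following construction. Given implications from nonempty conjunctions of atoms to atoms, take as worlds all valuations that satisfy them. The all-true and all-false valuations are worlds, so this defines a realizable labelling. A conjunction of atoms entails exactly the atoms derivable from it by the implications, and is neutral to the rest.

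**Theorem 3(ii).** Let $\mu$ be uniform on the atoms $p_1,\dots,p_s,b_1,\dots,b_s,z$. Use $r=s+1$ and the single template $(x_1\wedge\dots\wedge x_s,\ x_{s+1})$. Consider the $k=s+2$ clauses
$$\textstyle\bigwedge_i p_i\to b_j\ \ (j\le s),\qquad\bigwedge_i b_i\to z,\qquad\bigwedge_i p_i\to z .$$
Each is expressed by test items of total mass $\delta=s!/(2s+1)^{s+1}$. Let $T$ answer $\mathcal E$ on the first $s+1$ clauses, and whenever the hypothesis occurs in the premise. Let it answer $\mathcal N$ elsewhere.

Let $M_j$ be the labelling generated by the first $s+1$ clauses, omitting clause $j$ if $j\le s+1$. On test items, it differs from $T$ exactly at clause $j$. Hence $\operatorname{err}(T,M_j)=\delta$ for all $j\le k$.

A consistent labelling gives the same label to all items expressing one clause. The first $s+1$ clauses imply the last, so it differs from $T$ on some number $d\ge1$ of the clauses. Its error against $M_j$, averaged over $j$, is at least
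$$\delta\big(1+d(1-2/k)\big)\ge(2-2/k)\,\delta .$$
This bound survives averaging over any randomness in the repair. Taking $k$ large, and then ε small, rules out every constant below 2. □

**Proposition 1.** Split the atoms into sets $A,B,C$ of size $n$. Let $T$ answer $\mathcal E$ on $A\times B$ and $B\times C$, and $\mathcal N$ elsewhere.

For $U\subseteq B$, define $D_U$ as follows. Draw $(a,b,c)$ uniformly from $A\times B\times C$. With probability $1/3$, output $(a,c)$. Otherwise output $(a,b)$ if $b\in U$, and $(b,c)$ if $b\notin U$. The density is at most 6. Let $M_U$ be generated by all implications $a\to b$ with $b\in U$, and all $b\to c$ with $b\notin U$. Then $T$ agrees with $M_U$ on the support of $D_U$.

For a coherent forecaster, let $d(x,y)$ be the probability that it assigns to labels other than $T(x,y)$. Transitivity gives
$$d(a,b)+d(b,c)+d(a,c)\ge1 .$$
For uniformly random $U$, the quantity $\mathbb E_{D_U}d$ is an average of $n$ independent variables in $[0,1]$, one for each $b$, and its mean is at least $1/3$. By Hoeffding's inequality, it falls below $0.3$ with probability at most $e^{-n/450}$. A union bound over the family gives a suitable $U$. □

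### B.4 Corollary 3

Take the rule of Theorem 3(i) for $\Phi_{\rm NLI}$, with $r=2$ and $\kappa=0$. Given $P$ and $H$, remove their maximal initial chains of prefixes. Use the parities of the two chain lengths to select a template in $S$, and apply the rule to the two remaining atoms. Soundness gives (i), and Theorem 3(i) gives (ii).

A maximal chain is the longest initial run of *"that"*-terminated blocks that all belong to $N$, so it is first-order definable. Counting modulo two, extracting and concatenating substrings, and comparing strings are all in FO-uniform $\mathsf{TC}^0$. The rule adds a constant number of parallel evaluations of $T$, and a finite table. The language of inputs ending in the repaired label is therefore in FO-uniform $\mathsf{TC}^0$.

By Merrill and Sabharwal (2025, Theorem 1), every language in this class is recognized by a fixed-depth averaging-hard-attention transformer with masked pre-norm and polynomial padding. □
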